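\documentclass[paper=a4, fontsize=11pt]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=2.9cm,bottom=2.9cm]{geometry}
\usepackage[english]{babel}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\providecommand{\keywords}[1]{\textbf{\textit{Key words ---}} #1}
\providecommand{\MSC}[1]{\textbf{\textit{MSC ---}} #1}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Hk}{\mathcal{H}_k(\Omega)}
\newcommand{\CO}{C(\overline{\Omega})}

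\begin{document}
\title{An exact criterion for escaping the native space for two classes of kernels with monotone spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent On a bounded Lipschitz domain $\Omega\subset\R^N$, interpolation with a Sobolev kernel converges in $L^2(\Omega)$ for every $f\in\CO$ and every nested quasi-uniform sequence of centers. We determine which kernels have this escape property within two classes. The first class consists of the kernels whose native space is that of a radial, nonincreasing spectral density $s$, or lies between the native spaces of two dilates of such a density. No smoothness assumption is made here. The second class consists of translation-invariant kernels in dimension $N\ge2$ whose spectral density $s$ is even and nonincreasing in each variable and obeys two-sided algebraic bounds under dilation. In both classes the escape property holds if and only if
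\[
 |\omega|^N s(\omega)\le C\int_{|\xi|>|\omega|}s(\xi)\dd\xi\qquad\text{for all }\omega\neq0 .
\]
In the first class, this means that doubling the number of centers improves the optimal worst-case error on the native space by at most a bounded factor. If the condition fails, the interpolants of some continuous function along some nested quasi-uniform sequence are unbounded at almost every point. This happens for the Gaussian, for inverse multiquadrics, and for some finitely smooth kernels. In the second class, the condition forces $s$ to be comparable to a radial function. In particular, no tensor product of two or more univariate Mat\'ern kernels has the escape property.
\end{abstract}

\noindent\keywords{kernel interpolation, convergence beyond the native space, universal kernels, doubling condition, tensor product kernels, sampling inequalities}\\

\noindent\MSC{41A05, 41A30, 41A63, 46E22, 65D12}

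\section{Introduction}\label{sec1}
Kernel interpolation is an orthogonal projection in the native space $\Hk$ of a positive definite kernel $k$, and its classical error analysis concerns targets in that space \cite{W04}. In applications the kernel is chosen by the user, and often little more than continuity is known about the target. The usual kernels are universal, that is, their native spaces are dense in $\CO$. Density, however, says nothing about the behavior of interpolants. We therefore ask for which kernels the interpolants of \emph{every} continuous function converge along \emph{every} nested quasi-uniform sequence of centers. When they converge in $L^2(\Omega)$, we say that $k$ has the \emph{escape property}. Throughout, $\Omega\subset\R^N$ is a bounded Lipschitz domain.

\medskip
\noindent The earlier results closest to this question fall into three groups.
\begin{itemize}
\item[\textbf{(i)}] For Sobolev kernels, whose spectral density is comparable to $(1+|\omega|^2)^{-\tau}$, Narcowich, Ward and Wendland \cite{NWW06} proved error estimates at quasi-uniform centers for targets of Sobolev smoothness between $N/2$ and $\tau$. Convergence in norms stronger than the native one is studied in \cite{HRW26}.

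\item[\textbf{(ii)}] Ehring, Vogel and Haasdonk \cite[Thm.~4.3]{EVH25} proved that Sobolev kernels with $\lfloor\tau\rfloor>N/2$ have the escape property, building on the stability estimates of De Marchi and Schaback \cite{DS10}. Pointwise and uniform convergence for all continuous targets are governed by the Lebesgue function \cite{VB10,EVH25}. It is bounded for certain Sobolev kernels at quasi-uniform centers on closed manifolds \cite{HNW10} and on intervals \cite[Thm.~5.5]{EVH25}.

\item[\textbf{(iii)}] Analytic kernels can exhibit a Runge phenomenon near the boundary, in particular at equispaced centers on an interval \cite{PD05,P11}; see also \cite{PTK11}. Other drawbacks of analytic kernels are analyzed in \cite{KO26}. In \cite[Sec.~6]{EVH25} the authors ask for a continuous function whose Gaussian interpolants fail to converge uniformly along some nested quasi-uniform sequence, and they raise the question of instability for infinitely smooth kernels in general.
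\end{itemize}
These results suggest that the dividing line runs between finite and infinite smoothness. We show that it runs elsewhere. Related distinctions between spectra occur in Stein's work on the screening effect \cite{S11} and in the heuristic classification of noisy interpolation at random points in \cite{M22}. We are not aware of an earlier necessary and sufficient condition for the escape property.

\medskip
\noindent\textbf{Main contributions.} For a spectral density $s$, let $T_s(R):=\int_{|\xi|>R}s(\xi)\dd\xi$, and consider the condition
\begin{equation}\label{eq:D}
 |\omega|^N s(\omega)\;\le\;C\,T_s(|\omega|)\qquad\text{for all }\omega\ne0. \tag{D}
\end{equation}
We prove that \eqref{eq:D} is equivalent to the escape property in two classes of kernels.

\medskip
\noindent The first class contains all kernels whose native space lies between those of two dilates of a radial nonincreasing density (Definition~\ref{def:iso}). It includes the Sobolev kernels and all continuous radial kernels that are positive definite in every dimension and vanish at infinity. Here \eqref{eq:D} is the doubling condition $T_s(R)\le C\,T_s(2R)$, and Theorem~\ref{thm:A} gives a dichotomy. Either the interpolants always converge in $L^2(\Omega)$, or there are a continuous target and a nested quasi-uniform sequence for which they are unbounded at almost every point and do not converge in measure. The first alternative holds exactly when the optimal worst-case errors $\cE_n$ on the native space satisfy $\cE_n\le C\cE_{2n}$. This is an exact trade-off between accuracy inside the native space and convergence outside it, in the spirit of Schaback's uncertainty relation \cite{S95}. The Gaussian falls under the second alternative in every dimension, which settles the existence of the function asked for in \cite{EVH25}. So do some kernels whose density is within a logarithmic factor of a Mat\'ern density.

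\medskip
\noindent The second class, for $N\ge2$, contains the translation-invariant kernels whose density is even and nonincreasing in each variable and satisfies two algebraic dilation bounds (Definition~\ref{def:aniso}). Theorem~\ref{thm:B} shows that such a kernel has the escape property if and only if its density is comparable to a radial one. Within this class, the isotropy of Sobolev kernels is thus necessary for the theorem of \cite{EVH25}. For example, $e^{-\|x-y\|_2}$ has the escape property, while $e^{-\|x-y\|_1}$ does not. The same failure occurs for all products of univariate Mat\'ern kernels, which are widely used with space-filling designs in computer experiments.

\medskip
\noindent Section~\ref{sec2} fixes the notation and defines the two classes. Section~\ref{sec3} proves a sampling inequality and an eigenvalue bound in terms of the spectral tail. Sections~\ref{sec4} and~\ref{sec5} treat the first and the second class, and Section~\ref{sec6} states what remains open.

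\section{Background on kernel interpolation}\label{sec2}
We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|_\infty$ for the norm of $\CO$, and $\one:=(1,\dots,1)$. Cubes are closed and parallel to the axes. The positive constants $c,C$ may change from line to line and, unless stated otherwise, may depend on $\Omega$ and on the kernel.

Let $k$ be a strictly positive definite kernel on $\Omega$ with native space $\Hk$ and norm $\|\cdot\|_k$. For a finite set $X\subset\Omega$, let $K_X$ be the Gramian matrix and let $\Pi_Xf$ be the element of $\operatorname{span}\{k(x,\cdot):x\in X\}$ that agrees with $f$ on $X$. On $\Hk$ the map $\Pi_X$ is an orthogonal projection, and
\begin{equation}\label{eq:norm}
 \|\Pi_Xf\|_k^2=(f|_X)^\top K_X^{-1}(f|_X).
\end{equation}
The Lebesgue constant $\Lambda_X$ is the norm of $\Pi_X$ on $\CO$. The power function and the optimal worst-case error are
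\[
 P_X(x):=\sup\{|u(x)|:\|u\|_k\le1,\ u|_X=0\},\qquad
 \cE_n:=\inf_{\#X\le n}\ \sup_{x\in\Omega}P_X(x).
\]
We refer to \cite{W04} for the standard facts on native spaces.

\subsection{Centers and the escape property}
The fill distance and the separation distance of $X$ are
\[
 h_X:=\sup_{x\in\Omega}\min_{y\in X}|x-y|,\qquad q_X:=\tfrac12\min_{x,y\in X,\ x\neq y}|x-y| .
\]
A sequence of sets is \emph{quasi-uniform} if its mesh ratios $h_X/q_X$ are bounded. By a \emph{nested quasi-uniform sequence} we mean a quasi-uniform sequence $X_n=\{x_1,\dots,x_n\}$, $n\ge2$, where $x_1,x_2,\ldots\in\Omega$ are distinct. Since $\Omega$ is bounded, $h_{X_n}\to0$ for such a sequence.

\begin{definition}[Escape property]
The kernel $k$ has the escape property on $\Omega$ if $\|f-\Pi_{X_n}f\|_{L^2(\Omega)}\to0$ for every $f\in\CO$ and every nested quasi-uniform sequence $(X_n)$.
\end{definition}

\noindent By the interior cone condition, there are $\kappa\in(0,1]$ and $r_\Omega>0$ such that
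\begin{equation}\label{eq:cone}
 \Omega\cap B(x,r)\ \text{ contains a cube of side }\kappa r\qquad(x\in\Omega,\ 0<r\le r_\Omega).
\end{equation}
Our counterexamples are built in stages. The geometric greedy algorithm of \cite{DSW05} supplies the intermediate sets.

\begin{lemma}\label{lem:enum}
Let $Y_1\subset Y_2\subset\dots\subset\Omega$ be finite sets with mesh ratios at most $\rho$ and $h_{Y_j}\to0$. Then $(Y_j)$ is a subsequence of a nested quasi-uniform sequence with mesh ratios at most $\rho+2$.
\end{lemma}
\begin{proof}
Let $Y_0$ consist of one point of $Y_1$, and put $q_{Y_0}:=\infty$. Pass from $Y_j$ to $Y_{j+1}$ by repeatedly adding a point of $Y_{j+1}$ farthest from the current set. Let $X$ be a set obtained in this way, and let $d$ be the distance of its last point from the previous ones. These distances do not increase during the passage, so
\[
 q_X\ge\min\{q_{Y_j},d/2\},\qquad h_X\le\min\{h_{Y_j},\,d+h_{Y_{j+1}}\},\qquad d\ge2q_{Y_{j+1}} .
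\]
Hence $h_X\le\min\{\rho q_{Y_j},(\rho+2)d/2\}\le(\rho+2)q_X$.
\end{proof}

\subsection{Kernels with monotone spectra}
A \emph{spectral density} is an even integrable function $s\ge0$ on $\R^N$ with positive integral. It defines the kernel $k_s(x,y):=\int e^{i\omega\cdot(x-y)}s(\omega)\dd\omega$. The native space $\cH_s(\R^N)$ of $k_s$ consists of the real functions
\begin{equation}\label{eq:Hs}
 u(x)=\int e^{i\omega\cdot x}a(\omega)\dd\omega\qquad\text{with}\qquad\|u\|_s^2:=\int\frac{|a(\omega)|^2}{s(\omega)}\dd\omega<\infty ,
\end{equation}
where $a=0$ on $\{s=0\}$. We call the support of $a$ the \emph{spectrum} of $u$, and we write $\cH_s(\Omega)$ for the space of restrictions to $\Omega$.

\begin{definition}[Kernel of isotropic type]\label{def:iso}
Let $S:(0,\infty)\to[0,\infty)$ be nonincreasing and such that $s:=S(|\cdot|)$ is a spectral density. A positive definite kernel $k$ on $\Omega$ is of isotropic type with profile $S$ if, for some $b\ge1$ and $s_b:=S(b\,|\cdot|)$,
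\[
 \cH_{s_b}(\Omega)\subset\Hk\subset\cH_s(\Omega).
\]
We call $T:=T_s$ the spectral tail. It is doubling if $T(R)\le C\,T(2R)$ for all $R>0$.
\end{definition}

\noindent Both inclusions are continuous by the closed graph theorem. The kernel itself need not be translation-invariant. For instance, every kernel with native space $W_2^\tau(\Omega)$, $\tau>N/2$, is of isotropic type. By Schoenberg's theorem \cite{Sch38}, a continuous radial kernel that is positive definite in all dimensions and vanishes at infinity is a mixture of Gaussians, so it is of isotropic type with $b=1$. Allowing $b>1$ adds, for example, Gaussians with different length scales in different directions.

For $k$ of isotropic type, $\Hk$ is continuously embedded in $\CO$. It is also dense there. Indeed, the Fourier transform of a measure on $\overline\Omega$ that annihilates $\cH_{s_b}(\Omega)$ is entire and vanishes near the origin, so the measure is zero. In particular, $k$ is strictly positive definite.

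\begin{definition}[Coordinatewise monotone density with algebraic decay]\label{def:aniso}
A spectral density $s:\R^N\to(0,\infty)$ is coordinatewise monotone with algebraic decay if it depends only on $|\omega_1|,\dots,|\omega_N|$, is nonincreasing in each of them, and there are $C_s\ge1$ and $\alpha>N$ such that
\begin{align}
 s(\omega)&\le C_s\,s(2\omega+\one) &&\text{for }\omega\in[0,\infty)^N,\label{eq:low}\\
 s(t\omega)&\le C_s\,t^{-\alpha}s(\omega) &&\text{for }\omega\in[1,\infty)^N,\ t\ge1.\label{eq:up}
\end{align}
\end{definition}

\noindent The main examples are the densities of the product Mat\'ern kernels and of the anisotropic Sobolev kernels,
\begin{align}
 s(\omega)&=\prod_{i=1}^N\bigl(\gamma_i^2+\omega_i^2\bigr)^{-\tau_i}, &&\gamma_i>0,\ \tau_i>1/2,\label{eq:prod}\\
 s(\omega)&=\Bigl(1+\sum_{i=1}^N|\omega_i|^{2\tau_i}\Bigr)^{-1}, &&\tau_i>N/2,\label{eq:anis}
\end{align}
for which one can take $\alpha=2\sum_i\tau_i$ and $\alpha=2\min_i\tau_i$, respectively.

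\section{Sampling and stability estimates in terms of the spectral tail}\label{sec3}
In this section and the next, $k$ is of isotropic type with profile $S$. We need a bound for functions with scattered zeros, as in \cite{NWW05}, that is valid for an arbitrary profile. As in \cite{RZ10}, its dependence on the polynomial degree must be explicit. For $m\in\N$ and $t>0$, put
\begin{equation}\label{eq:W}
 W_m(t):=\int\min\{1,t|\omega|\}^m\,S(|\omega|)\dd\omega=m\,t^m\int_0^{1/t}r^{m-1}T(r)\dd r .
\end{equation}
This function is nondecreasing, and $W_m(\lambda t)\le\lambda^mW_m(t)$ for $\lambda\ge1$. For a cube $Q$, let $d_m(u,Q)$ be the distance in $C(Q)$ from $u$ to the polynomials of degree less than $m$.

\begin{lemma}\label{lem:local}
Let $m\ge N$ and let $\mathcal Q$ be a grid of cubes of side $\ell$ that tile $\R^N$. Then, with $C$ depending only on $N$,
\[
 \sum_{Q\in\mathcal Q}d_m(u,Q)^2\le C^m\,W_m(\ell/m)\,\|u\|_s^2\qquad\text{for all }u\in\cH_s(\R^N).
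\]
\end{lemma}
\begin{proof}
First let $v\in L^2(\R^N)$ have spectrum in $\{|\omega|\le r\}$. On an interval $I$ of length $\ell$, every smooth $w$ satisfies
\[
 \sup_Iw^2\le\ell^{-1}\!\int_Iw^2+2\int_I|ww'|\le(\ell^{-1}+r)\int_Iw^2+r^{-1}\!\int_I(w')^2 .
\]
Apply this to $v$ in each variable, sum over $Q$, and use $\|\partial^\nu v\|_{L^2}\le r^{|\nu|}\|v\|_{L^2}$. This gives the Plancherel--P\'olya type bound
\[
 \sum_Q\sup_Qv^2\le(\ell^{-1}+2r)^N\|v\|_{L^2}^2 .
\]
Taylor's formula gives $d_m(v,Q)\le\sum_{|\nu|=m}\frac{\ell^m}{\nu!}\sup_Q|\partial^\nu v|$, and also $d_m(v,Q)\le\sup_Q|v|$. With $t:=\ell r$, Minkowski's inequality therefore yields
\begin{equation}\label{eq:band}
 \sum_Qd_m(v,Q)^2\le\min\Bigl\{1,\frac{(Nt)^m}{m!}\Bigr\}^2\Bigl(2+\frac1t\Bigr)^N r^N\|v\|_{L^2}^2
 \le C^m\min\Bigl\{1,\frac tm\Bigr\}^m r^N\|v\|_{L^2}^2 .
\end{equation}
For $t<m$, the last step uses $m!\ge(m/e)^m$, $2+1/t\le3m/t$ and $2m-N\ge m$.

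Now write $u=\sum_{r\in2^\Z}u_r$, where $u_r$ is the part of the integral \eqref{eq:Hs} over $r/2<|\omega|\le r$. The series converges uniformly, and $\sum_r\|u_r\|_s^2=\|u\|_s^2$. Since $S$ is nonincreasing,
\[
 r^N\|u_r\|_{L^2}^2\le(2\pi r)^NS(r/2)\|u_r\|_s^2\le C\|u_r\|_s^2\int_{r/4<|\omega|\le r/2}S(|\omega|)\dd\omega .
\]
Together with \eqref{eq:band}, this shows
\[
 \sum_Qd_m(u_r,Q)^2\le C^m\|u_r\|_s^2\int_{r/4<|\omega|\le r/2}\min\{1,\ell|\omega|/m\}^mS(|\omega|)\dd\omega .
\]
Because $d_m(\cdot,Q)$ is a seminorm, the claim follows by summing over $r$ with the inequalities of Minkowski and Cauchy--Schwarz.
\end{proof}

\noindent We call $X\subset\Omega$ an \emph{$(m,\ell,\Theta)$-norming set} if, for all $x\in\Omega$ and all polynomials $p$ of degree less than $m$,
\[
 |p(x)|\le\Theta\max\{|p(y)|:y\in X,\ |y-x|\le\ell\}.
\]
Necessarily $\Theta\ge1$. Local polynomial reproduction \cite[Thm.~3.14]{W04} shows that for each $m$ there are $h_m,C_m>0$ such that
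\begin{equation}\label{eq:LPR}
 h_X\le h_m\quad\Longrightarrow\quad X\text{ is }(m,C_mh_X,C_m)\text{-norming}.
\end{equation}

\begin{proposition}\label{prop:samp}
Let $m\ge N$ and let $X$ be $(m,\ell,\Theta)$-norming. Then, for $p\in\{2,\infty\}$ and $u\in\Hk$,
\[
 \|u\|_{L^p(\Omega)}\le\Theta\,|\Omega|^{1/p}\max_X|u|+C\,\Theta\,C_0^m\,\ell^{N/p}\,W_m(\ell/m)^{1/2}\,\|u\|_k ,
\]
where $C_0$ depends only on $N$, and $C$ only on $k$ and $\Omega$.
\end{proposition}
\begin{proof}
Extend $u$ to $\R^N$ with $\|u\|_s\le C\|u\|_k$, and take a grid of cubes $Q$ of side $\ell$. If $x\in Q\cap\Omega$, the concentric cube $3Q$ contains all points within distance $\ell$ of $x$. Applying the norming property to a best polynomial approximation of $u$ on $3Q$ gives
\[
 |u(x)|\le\Theta\max_X|u|+(1+\Theta)\,d_m(u,3Q).
\]
The cubes $3Q$ form $3^N$ grids of side $3\ell$. Lemma~\ref{lem:local}, applied to each of them, gives both estimates.
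\end{proof}

\noindent The second estimate is a variant of the classical lower bounds for Gramian matrices; see \cite{I36} and \cite[Ch.~12]{W04}. It retains the whole spectral tail, which matters when $T$ decays slowly.

\begin{lemma}\label{lem:eig}
For all finite $X\subset\Omega$ with at least two points, $\lambda_{\min}(K_X)\ge c\,T(C/q_X)$.
\end{lemma}
\begin{proof}
For $z\in\R^X$ put $F(\omega):=|\sum_{x\in X}z_xe^{i\omega\cdot x}|^2$. Take an even smooth function $\phi\not\equiv0$ supported in the unit ball with $0\le\phi\le1$, and let $\check\phi(x):=\int e^{i\omega\cdot x}\phi(\omega)\dd\omega$. Then
\[
 \int_{|\omega|<r}F\ \ge\ r^N\sum_{x,y\in X}z_xz_y\,\check\phi(r(x-y))\ \ge\ c\,|B(0,r)|\,|z|^2\qquad\text{if }r\ge C'/q_X .
\]
Here $C'$ is so large that, by the rapid decay of $\check\phi$, each off-diagonal absolute row sum is at most $\check\phi(0)/2$. Up to null sets, the sets $\{s_b>t\}$ are balls $B(0,r(t))$. Integrating over those $t$ with $r(t)\ge C'/q_X$, we obtain
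\[
 \int F s_b\ \ge\ c\,|z|^2\int_{|\omega|>C'/q_X}s_b\ =\ c\,b^{-N}\,T(bC'/q_X)\,|z|^2 .
\]
The numbers $z^\top K_Xz$ and $\int Fs_b$ are the squared norms of the functional $u\mapsto\sum_xz_xu(x)$ on $\Hk$ and on $\cH_{s_b}(\Omega)$. The inclusion $\cH_{s_b}(\Omega)\subset\Hk$ thus gives $z^\top K_Xz\ge c\int Fs_b$.
\end{proof}

\section{Escaping the native space of kernels of isotropic type}\label{sec4}

\subsection{Convergence for doubling tails}
As in \cite{DS10,EVH25}, stability follows by combining the sampling inequality with a bound on the native norm of the interpolant. If $T$ is doubling, there is $\beta\ge0$ with $T(r)\le C(R/r)^\beta T(R)$ for $0<r\le R$. By \eqref{eq:W}, for each fixed $m>\beta$,
\begin{equation}\label{eq:WT}
 W_m(t)\le C\,T(1/t)\qquad(t>0).
\end{equation}

\begin{proposition}\label{prop:conv}
Let $T$ be doubling, and let $(X_n)$ be a quasi-uniform sequence, not necessarily nested, with $h_{X_n}\to0$. Then $\|f-\Pi_{X_n}f\|_{L^2(\Omega)}\to0$ for every $f\in\CO$.
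\end{proposition}
\begin{proof}
Fix $m>\max\{\beta,N\}$, and let $X=X_n$ with $h:=h_X\le h_m$. Constants may depend on $m$ and on the bound for the mesh ratios. We have $\#X\le Ch^{-N}$. Hence \eqref{eq:norm}, Lemma~\ref{lem:eig} and doubling give
\[
 \|\Pi_Xf\|_k^2\le C\,h^{-N}\,T(1/h)^{-1}\,\|f\|_\infty^2 .
\]
On the other hand, \eqref{eq:LPR}, Proposition~\ref{prop:samp} and \eqref{eq:WT} give
\[
 \|u\|_{L^2(\Omega)}\le C\max_X|u|+C\,h^{N/2}\,T(1/h)^{1/2}\,\|u\|_k\qquad(u\in\Hk).
\]
The choice $u=\Pi_Xf$ shows that $\|\Pi_Xf\|_{L^2(\Omega)}\le C\|f\|_\infty$. The choice $u=g-\Pi_Xg$ shows convergence for all $g\in\Hk$. Since $\Hk$ is dense in $\CO$, the claim follows.
\end{proof}

\subsection{Divergence for non-doubling tails}
If $T$ is not doubling, there are scales at which the kernel has arbitrarily high approximation order. At such a scale we refine a grid on periodically repeated slabs. We then construct a function that is bounded on all centers and exponentially large between the slabs. The refined parts alone force the interpolant to reproduce it. The refinement factor $A$ stays fixed while the order tends to infinity, and this keeps the centers quasi-uniform.

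\begin{proposition}\label{prop:bad}
Let $T$ not be doubling. There is a power of two $A$, depending only on $\Omega$ and $b$, with the following property. Let $M,q_0>0$, and let $\Omega'\subset\Omega$ be measurable with $|\Omega'|>0$. Then there are $q\in2^\Z$ with $q\le q_0$, a set $X$ with
\begin{equation}\label{eq:sandwich}
 \Omega\cap Aq\Z^N\subset X\subset\Omega\cap q\Z^N,
\end{equation}
and $f\in\Hk$ with $\|f\|_\infty\le1$, such that $|\Pi_Xf|\ge M$ on a set $E\subset\Omega'$ with $|E|\ge|\Omega'|/3$.
\end{proposition}
\begin{proof}
Let $\Omega\subset B(0,D)$ and $\theta:=\kappa r_\Omega/12$. Let $C_1\ge1$ be the constant in \eqref{eq:zeros} below, which depends only on $\Omega$. Fix a power of two
\begin{equation}\label{eq:A}
 A\ge\max\bigl\{256\pi bC_1^2,\ 64\pi eD/\theta\bigr\}.
\end{equation}
Let $L\ge N$ be a large integer and $m:=AL$. No constant below depends on $L$.

\medskip\noindent\textbf{Step 1: Choice of the scale.}
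Put $U:=\max\{A,2m/\theta\}$. There is $R_1\ge1$ with $T(2R_1)\le U^{1-m}T(R_1)$, since otherwise $T$ would be positive and doubling. The continuous function $r^{m-1}T(r)$ is at most $R_1^{m-1}T(R_1)$ on $[2R_1,UR_1]$. It therefore attains its positive maximum over $[0,UR_1]$ at some $R\in(0,2R_1]$. Let $q$ be the largest element of $2^\Z$ with
\begin{equation}\label{eq:q}
 Rq\le 8\pi b/A\qquad\text{and}\qquad mq\le\theta .
\end{equation}
Then $Rq\le1$ and $1/q\le UR_1$, and $q\le q_0$ for large $L$.

Since $2R\le UR_1$, maximality gives $T(2R)\le T(R)/2$. Hence
\[
 0<T(R)\le2\bigl(T(R)-T(2R)\bigr)\le C_NR^NS(R),
\]
where $C_N$ depends only on $N$. By \eqref{eq:W} and maximality again,
\begin{equation}\label{eq:gain}
 q^NW_m(q)\le m\,q^N(Rq)^{m-1}T(R)\le C_N\,m\,(Rq)^mS(R).
\end{equation}
Finally, fix $r_1\in(0,1]$ with $T(r_1)\ge T(0)/2$. From $R^{m-1}T(0)\ge r_1^{m-1}T(r_1)$ we get $R\ge r_1/2$.

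\medskip\noindent\textbf{Step 2: The centers.}
Because $\sin^2+\cos^2=1$, we can choose $a\in\{0,3m\}$ such that
\begin{equation}\label{eq:half}
 \Bigl|\sin\frac{\pi(x_1/q-a)}{6m}\Bigr|\ge2^{-1/2}
\end{equation}
on a subset of $\Omega'$ of measure at least $|\Omega'|/2$. Here and in the rest of this proof, $x_1$ is the first coordinate of $x$. Define
\[
 Z:=A\Z\cup\bigl(a+\{0,\dots,m-1\}+6m\Z\bigr),\qquad X:=\{x\in\Omega\cap q\Z^N:x_1/q\in Z\}.
\]
Then \eqref{eq:sandwich} holds. Put $\ell:=12mq/\kappa\le r_\Omega$ and let $x\in\Omega$. By \eqref{eq:cone}, $\Omega\cap B(x,\ell)$ contains a cube of side $12mq$. This cube contains a tensor grid of $m^N$ points of $X$ with spacing $q$. In each coordinate, the Lebesgue function of polynomial interpolation on this grid, evaluated at $x$, is at most
\[
 \sum_{i=0}^{m-1}\frac{(\ell/q)^{m-1}}{i!\,(m-1-i)!}=\frac{(24m/\kappa)^{m-1}}{(m-1)!}\le(24e/\kappa)^m .
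\]
So $X$ is $(m,\ell,(24e/\kappa)^{Nm})$-norming. We apply Proposition~\ref{prop:samp}, use $W_m(\ell/m)\le(12/\kappa)^mW_m(q)$ and \eqref{eq:gain}, and absorb powers of $m$ into the exponential factor. This gives
\begin{equation}\label{eq:zeros}
 \|u\|_{L^2(\Omega)}^2\le C\,C_1^m\,(Rq)^m\,S(R)\,\|u\|_k^2\qquad\text{for all }u\in\Hk\text{ with }u|_X=0,
\end{equation}
where $C_1$ depends only on $N$ and $\kappa$.

\medskip\noindent\textbf{Step 3: A function that is small on the centers.}
Let
\[
 G(t):=\sin\Bigl(\frac{\pi t}{Aq}\Bigr)\Bigl(2\sin\frac{\pi(t/q-a)}{6m}\Bigr)^L .
\]
Then $|G|\le1$ on $qZ$. Moreover, $G$ is a linear combination of exponentials $e^{i\lambda t}$ with $|\lambda|\le B:=2\pi/(Aq)$, and the moduli of the coefficients sum to at most $2^L$.

Put $R':=R/(2b)$. We claim that there is a real exponential sum $\widetilde G$ with frequencies in $[-R',R']$ such that
\begin{equation}\label{eq:Gt}
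 |\widetilde G-G|\le1\ \text{ on }[-D,D],\qquad\text{the moduli of its coefficients sum to at most }2^L(Rq)^{-m/4}.
\end{equation}
If $B\le R'$, take $\widetilde G=G$. Otherwise $Rq<4\pi b/A$, and the maximality of $q$ in \eqref{eq:q} gives $mq>\theta/2$. By \eqref{eq:A}, the integer $J:=m/4$ then satisfies $J\ge4eBD$ and $J\ge L$. We interpolate in the frequency variable, a standard way to produce superoscillations \cite{A21}. Let $p_0,\dots,p_J$ be the Lagrange polynomials for the nodes $\xi_j:=jR'/J$. For $|\lambda|\le B$ and $|t|\le D$, the Hermite--Genocchi formula gives
\[
 \Bigl|e^{i\lambda t}-\sum_{j=0}^Jp_j(\lambda)e^{i\xi_jt}\Bigr|\le\frac{(2BD)^{J+1}}{(J+1)!}\le2^{-J}\le2^{-L}.
\]
Furthermore,
\[
 \sum_{j=0}^J|p_j(\lambda)|\le\frac{(4BJ/R')^J}{J!}\le\Bigl(\frac{16\pi eb}{A\,Rq}\Bigr)^J\le(Rq)^{-m/4}.
\]
Replacing each exponential in $G$ by its approximation and taking the real part proves \eqref{eq:Gt}.

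Let $r_0:=\min\{r_1/(4b),1/D\}$, and let $\chi(x)$ be the mean of $\cos(\omega\cdot x)$ over $|\omega|\le r_0$. Then $1/2\le\chi\le1$ on $\Omega$, and $r_0\le R'$. Put $g(x):=\chi(x)\widetilde G(x_1)$. We have $|g|\le2$ on $X$. The spectrum of $g$ lies in $\{|\omega|\le R/b\}$, where $s_b\ge S(R)$. Therefore
\begin{equation}\label{eq:cost}
 \|g\|_k^2\le C\|g\|_{s_b}^2\le C\,4^L\,(Rq)^{-m/2}\,S(R)^{-1}.
\end{equation}

\medskip\noindent\textbf{Step 4: The interpolant reproduces $g$.}
The function $g-\Pi_Xg$ vanishes on $X$ and has native norm at most $\|g\|_k$. By \eqref{eq:zeros}, \eqref{eq:cost}, \eqref{eq:q} and \eqref{eq:A},
\[
 \|g-\Pi_Xg\|_{L^2(\Omega)}^2\le C\,(16\,C_1^2Rq)^{m/2}\le C\,2^{-m/2}.
\]
Let $E$ be the set of $x\in\Omega'$ that satisfy \eqref{eq:half}, $|\sin(\pi x_1/(Aq))|\ge1/L$ and $|g(x)-\Pi_Xg(x)|\le1$. Since $Aq\le\theta$, the second condition excludes a set of measure at most $C/L$. Thus
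\[
 |E|\ge|\Omega'|/2-C/L-C\,2^{-m/2},\qquad |\Pi_Xg|\ge\frac{2^{L/2}}{2L}-2\quad\text{on }E.
\]
Truncating $g/3$ at $\pm2/3$ does not change its values on $X$. Approximate the truncation uniformly by some $f\in\Hk$ up to an error $\min\{1/3,1/\Lambda_X\}$. Then $\|f\|_\infty\le1$ and $|\Pi_Xf|\ge|\Pi_Xg|/3-1$. For large $L$, all assertions follow.
\end{proof}

\begin{proposition}\label{prop:div}
Let $T$ not be doubling. Then there are $f\in\CO$ and a nested quasi-uniform sequence $(X_n)$, with mesh ratios bounded in terms of $\Omega$ and $b$ only, such that
\[
 \limsup_{n\to\infty}|\Pi_{X_n}f(x)|=\infty\quad\text{for almost every }x\in\Omega,
\]
and $\limsup_n|\{x\in\Omega:|\Pi_{X_n}f(x)|\ge M\}|\ge|\Omega|/3$ for every $M>0$.
\end{proposition}
\begin{proof}
We use a gliding hump. Suppose that sets $Y_i$ with grid sizes $q_i$, functions $f_i\in\Hk$ and weights $\varepsilon_i$ have been chosen for $i<j$. Choose $\varepsilon_j\in(0,2^{-j}]$ with $\varepsilon_j\Lambda_{Y_i}\le2^{-j}$ for all $i<j$. Since $\sum_{i<j}\varepsilon_if_i\in\Hk$, all its interpolants are bounded in $\CO$ by one number $B_j$. Apply Proposition~\ref{prop:bad} with $M=(j+B_j+1)/\varepsilon_j$ and a set $\Omega_j'$ specified below. We obtain $q_j,Y_j,f_j,E_j$, and we may require $Aq_j\le\kappa r_\Omega$ and, for $j>1$, $Aq_j\le q_{j-1}$.

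By \eqref{eq:sandwich} and \eqref{eq:cone}, the sets $Y_j$ are nested, $h_{Y_j}\le Aq_j/\kappa$ and $q_{Y_j}\ge q_j/2$. Lemma~\ref{lem:enum} provides the sequence $(X_n)$. The function $f:=\sum_j\varepsilon_jf_j$ belongs to $\CO$, and
\[
 |\Pi_{Y_j}f|\ge(j+B_j+1)-B_j-\sum_{i>j}2^{-i}\ge j\qquad\text{on }E_j .
\]
The sets $\Omega_j'$ are chosen in consecutive rounds $p=1,2,\dots$. Each round starts with $\Omega_j'=\Omega$. It continues with $\Omega_{j+1}'=\Omega_j'\setminus E_j$ until the remaining set has measure at most $2^{-p}$, which takes finitely many steps. By the Borel--Cantelli lemma, almost every point lies in only finitely many of the remaining sets, and hence in infinitely many $E_j$. The first set $E_j$ of each round has measure at least $|\Omega|/3$.
\end{proof}

\subsection{The characterization}
The two preceding subsections lead to our first main result.

\begin{theorem}\label{thm:A}
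Let $\Omega\subset\R^N$, $N\ge1$, be a bounded Lipschitz domain, and let $k$ be of isotropic type with profile $S$. The following are equivalent.
\begin{enumerate}
\item[(a)] The kernel $k$ has the escape property on $\Omega$.
\item[(b)] $\Pi_{X_n}f\to f$ in measure for every $f\in\CO$ and every nested quasi-uniform sequence.
\item[(c)] The spectral tail $T$ is doubling.
\item[(d)] The density $s=S(|\cdot|)$ satisfies \eqref{eq:D}.
\item[(e)] There is $C$ with $\cE_n\le C\,\cE_{2n}$ for all $n\in\N$.
\end{enumerate}
If these conditions fail, the interpolants of some $f\in\CO$ along some nested quasi-uniform sequence are unbounded at almost every point of $\Omega$.
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Proposition~\ref{prop:div} shows that (b) implies (c) and gives the last assertion. Proposition~\ref{prop:conv} shows that (c) implies (a).

\medskip\noindent(c)$\Leftrightarrow$(d). Monotonicity gives $R^NS(R)\le C\,T(R/2)$, so (c) implies (d). If (d) holds, then for a small fixed $\varepsilon>0$ and all $R>0$,
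\[
 T(R)-T((1+\varepsilon)R)\le C\varepsilon R^NS(R)\le T(R)/2 .
\]
Iterating this inequality gives (c).

\medskip\noindent(c)$\Leftrightarrow$(e). We first show that, for each fixed $m\ge N$ and all large $n$,
\begin{equation}\label{eq:En}
 c\,T(Cn^{1/N})\le\cE_n^2\le C_m'\,W_m(n^{-1/N}).
\end{equation}
The upper bound follows from \eqref{eq:LPR} and Proposition~\ref{prop:samp} with $p=\infty$, applied to a grid. For the lower bound, take $Y\subset\Omega$ with $2n$ points and $q_Y\ge cn^{-1/N}$, and let $\#X\le n$. The Gramian matrix of the functions $(I-\Pi_X)k(y,\cdot)$, $y\in Y$, has diagonal entries $P_X(y)^2$. It is positive semidefinite and differs from $K_Y$ by a matrix of rank at most $n$. Its trace is therefore at least $n\lambda_{\min}(K_Y)$. Thus $\cE_n^2\ge\lambda_{\min}(K_Y)/2>0$ for all $n$, and Lemma~\ref{lem:eig} applies.

If $T$ is doubling, then (e) follows from \eqref{eq:En} and \eqref{eq:WT}. Conversely, assume (e) and put $V(R):=\cE_{\lceil R^N\rceil}^2$. This function is positive, nonincreasing and doubling, so $V(r)\le C(R/r)^\beta V(R)$ for some $\beta$ and all $0<r\le R$. The lower bound in \eqref{eq:En} gives $T\le CV$. Fix $m>\max\{\beta,N\}$. For $\lambda\ge1$ and large $R$, we split the integral \eqref{eq:W} at $r=R$ and obtain
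\[
 c\lambda^{-\beta}V(R)\le V(\lambda R)\le C\,W_m\bigl(1/(\lambda R)\bigr)\le C\lambda^{-m}V(R)+C\,T(R).
\]
For a large fixed $\lambda$, this gives $V(R)\le C\,T(R)$. Hence $T$ is comparable to $V$, and so it is doubling.
\end{proof}

\begin{corollary}\label{cor:smooth}
No infinitely differentiable kernel $k_s$ with a radial nonincreasing spectral density has the escape property, and the almost everywhere divergence in Theorem~\ref{thm:A} occurs for each of them. This includes the Gaussian and the inverse multiquadrics.
\end{corollary}
\begin{proof}
All moments of $s$ are finite, so $T$ decays faster than every power. A doubling tail satisfies $T(R)\ge cR^{-\beta}$ for $R\ge1$.
\end{proof}

\noindent Two further examples show that the order of smoothness does not decide the question. The profile $S(r)=(2+r)^{-N}\log^{-2}(2+r)$ has a tail comparable to $1/\log(2+R)$. Its kernel has the escape property, although the native space is larger than every $W_2^\tau(\Omega)$ with $\tau>N/2$. On the other hand, let $\tau>N/2$ and
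\[
 S(r):=\frac{(1+r)^{-2\tau}}{j(r)!},\qquad j(r):=\max\{j\ge1:2^{j!}\le2+r\}.
\]
Since $j(r)!\le\log_2(2+r)$, we have $W_2^{\tau+\varepsilon}(\Omega)\subset\cH_s(\Omega)\subset W_2^\tau(\Omega)$ for every $\varepsilon>0$. But $T(r_j/2)\ge c\,j\,T(r_j)$ at $r_j:=2^{j!}-2$, so this kernel does not have the escape property.

\section{Escaping the native space of anisotropic kernels}\label{sec5}
For $N\ge2$, condition \eqref{eq:D} can also fail because the spectral mass is concentrated near a few directions. The tail may then be doubling, and a different mechanism is needed. We place the centers on pairs of nearby parallel hyperplanes, with opposite data on the two members of a pair. The two grids are interleaved, so the centers stay separated however close the hyperplanes are. If \eqref{eq:D} fails, the kernel does not resolve the individual centers and treats each pair as a condition on the normal derivative.

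In this section $k=k_s$, and $\Pi_X$ is regarded as an orthogonal projection in $\cH_s(\R^N)$. For a finite signed measure or an integrable function $v$, we write $\widehat v(\xi):=\int e^{-i\xi\cdot x}\dd v(x)$ and $\|v\|_*^2:=\int|\widehat v|^2s$. Then $|\int u\dd v|\le\|u\|_s\|v\|_*$. The following obstruction does not require monotonicity.

\begin{proposition}\label{prop:layers}
Let $N\ge2$, and let $s$ be a positive spectral density such that, for some $\beta\ge0$,
\begin{equation}\label{eq:temp}
 s(\omega+\xi)\le C(1+|\xi|)^\beta s(\omega)\qquad(\omega,\xi\in\R^N).
\end{equation}
Suppose that there are $\alpha>2$ and a sequence of frequencies $\omega$ with $|\omega|\to\infty$ along which
\begin{enumerate}
\item[(i)] $s(\omega+\xi)/s(\omega)\to1$ for every $\xi\in\R^N$,
\item[(ii)] $s(j\omega)\le Cj^{-\alpha}s(\omega)$ for all $j\in\N$,
\item[(iii)] $T_s(|\omega|)=o\bigl(|\omega|^Ns(\omega)\bigr)$.
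\end{enumerate}
Then there are $f\in\CO$ and a nested quasi-uniform sequence $(X_n)$, with mesh ratios bounded in terms of $\Omega$ only, such that $\sup_n\|\Pi_{X_n}f\|_{L^1(\Omega)}=\infty$.
\end{proposition}
\begin{proof}
Let $F\subset\Omega$ be finite. We construct $X\supset F$ with mesh ratio bounded in terms of $\Omega$, with arbitrarily small fill distance, and with arbitrarily large norm of $\Pi_X:\CO\to L^1(\Omega)$. Repeating this construction and applying Lemma~\ref{lem:enum} and the uniform boundedness principle proves the proposition.

Fix $\psi\in C_c^\infty(\Omega\setminus F)$ with $0\le\psi\le1$ and $\int\psi^2\ge|\Omega|/2$. Then fix $\eta\in(0,1/2)$. Constants $C_\psi$ may depend on $\psi$, but not on $\eta$ or $\omega$. The symbol $o(1)$ refers to the given sequence of frequencies, with $\psi$ and $\eta$ fixed. Put $R:=|\omega|$ and $\vartheta:=\omega/R$, and identify $\vartheta^\perp$ with $\R^{N-1}$.

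\medskip\noindent\textbf{Step 1: A lattice with little aliasing.}
Let $\lambda$ be uniformly distributed in $[2,4]$, and let $O$ be an independent, uniformly distributed orthogonal map of $\vartheta^\perp$. For $z\in\Z^{N-1}\setminus\{0\}$, the vector $\lambda ROz$ has a density at most $C(R|z|)^{1-N}$, supported in $2R|z|\le|\zeta|\le4R|z|$. The sum of these densities over $z$ is at most $CR^{1-N}$ and vanishes for $|\zeta|<2R$. Hence we can fix $\lambda$ and $O$ such that $\Gamma^*:=\lambda RO\Z^{N-1}$ satisfies
\begin{equation}\label{eq:alias}
 \sum_{\gamma\in\Gamma^*\setminus\{0\}}\int_\R s(\sigma\vartheta+\gamma)\dd\sigma\le C\,R^{1-N}\,T_s(R).
\end{equation}
Let $\Gamma:=\frac{2\pi}{\lambda R}O\Z^{N-1}$ be the dual lattice, $|\Gamma|$ its covolume, and $z_0$ one half of a shortest nonzero vector of $\Gamma$.

\medskip\noindent\textbf{Step 2: The centers.}
For $p\in\Z$ let $t_p^\pm:=(\pi p\pm\eta)/R$. Let the shifts $y_p^+$ be independent and uniformly distributed modulo $\Gamma$, and put $y_p^-:=y_p^++z_0$. Define
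\[
 Y:=\bigcup_{p\in\Z}\ \bigcup_\pm\bigl(t_p^\pm\vartheta+y_p^\pm+\Gamma\bigr),\qquad
 X:=F\cup\{y\in Y\cap\Omega:\operatorname{dist}(y,F)\ge1/R\}.
\]
Distinct points of $Y$ are at least $\pi/(4R)$ apart. Every point of $\R^N$ is within distance $\pi\sqrt N/R$ of $Y$. By \eqref{eq:cone}, for large $R$ we have $q_X\ge\pi/(8R)$ and $h_X\le C/R$, with $C$ depending only on $\Omega$. These bounds hold for all shifts and all $\eta$.

\medskip\noindent\textbf{Step 3: A measure on $X$ with small dual norm.}
Write $\psi_t(z):=\psi(t\vartheta+z)$. Let $\mu_t$ be the measure with density $\psi_t$ on the hyperplane $t\vartheta+\vartheta^\perp$, and let
\[
 \mu_{t,y}:=|\Gamma|\sum_{z\in y+\Gamma}\psi_t(z)\,\delta_{t\vartheta+z}
\]
be its discretization. Put
\[
 v:=\frac\pi R\sum_p(-1)^p\bigl(\mu_{t_p^+,y_p^+}-\mu_{t_p^-,y_p^-}\bigr),\qquad
 \bar v:=\frac\pi R\sum_p(-1)^p\bigl(\mu_{t_p^+}-\mu_{t_p^-}\bigr).
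\]
For large $R$, the measure $v$ is supported in $X$ and has total variation at most $C$.

By Poisson summation,
\[
 \widehat{\mu_{t,y}}(\sigma\vartheta+\zeta)=e^{-i\sigma t}\sum_{\gamma\in\Gamma^*}e^{i\gamma\cdot y}\,\widehat{\psi_t}(\zeta+\gamma),
\]
and the term $\gamma=0$ is $\widehat{\mu_t}$. The functions $\widehat{\psi_t}$ decay rapidly, uniformly in $t$ and $\vartheta$. For $y$ uniformly distributed modulo $\Gamma$, the difference $\mu_{t,y}-\mu_t$ thus has mean zero, and \eqref{eq:temp} and \eqref{eq:alias} give
\[
 \mathbb E\|\mu_{t,y}-\mu_t\|_*^2=\sum_{\gamma\ne0}\iint|\widehat{\psi_t}(\zeta+\gamma)|^2s(\sigma\vartheta+\zeta)\dd\zeta\dd\sigma\le C_\psi R^{1-N}T_s(R).
\]
The terms of $v-\bar v$ with different $p$ are independent, and at most $CR$ of them are nonzero. So $\mathbb E\|v-\bar v\|_*^2\le C_\psi R^{-N}T_s(R)$. By (iii), we can fix the shifts such that
\begin{equation}\label{eq:fluct}
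 \|v-\bar v\|_*^2\le o(1)\,s(\omega).
\end{equation}

To estimate $\bar v$, we use the Fourier series $\pi\sum_p(-1)^p\delta_{\pi p}(t)=\sum_{j\text{ odd}}e^{ijt}$. It gives
\[
 \widehat{\bar v}(\xi)=-2i\sum_{j\text{ odd}}\sin(j\eta)\,\widehat\psi(\xi-j\omega).
\]
For $R\ge1$ we have $\sum_j|\widehat\psi(\xi-j\omega)|\le C_\psi$. The Cauchy--Schwarz inequality, \eqref{eq:temp} and (ii) now yield
\begin{equation}\label{eq:mean}
 \|\bar v\|_*^2\le C_\psi\sum_{j\ge1}\sin^2(j\eta)\,s(j\omega)\le C_\psi\,\eta\,\varepsilon(\eta)\,s(\omega),
 \qquad\varepsilon(\eta):=\sum_{j\ge1}\frac{\sin^2(j\eta)}{\eta\,j^\alpha}.
\end{equation}
The terms of the last series are at most $j^{1-\alpha}$, and $\alpha>2$. Hence $\varepsilon(\eta)\to0$ as $\eta\to0$.

\medskip\noindent\textbf{Step 4: The data.}
Let $\varphi(x):=\psi(x)\sin(\omega\cdot x)$ and
\[
 w(x):=\frac1{(2\pi)^Ns(\omega)}\int k(x,y)\varphi(y)\dd y
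 =\operatorname{Im}\Bigl(\frac{e^{i\omega\cdot x}}{(2\pi)^N}\int e^{i\xi\cdot x}\,\widehat\psi(\xi)\,\frac{s(\omega+\xi)}{s(\omega)}\dd\xi\Bigr).
\]
By (i), \eqref{eq:temp} and dominated convergence, $\|w-\varphi\|_\infty=o(1)$. The function $\varphi$ vanishes on $F$ and equals $\pm(-1)^p\psi\sin\eta$ on the hyperplane $t_p^\pm\vartheta+\vartheta^\perp$. Consequently $\int\varphi\dd v$ is $\sin\eta$ times the sum of two Riemann sums for $\int\psi^2$. For large $R$, it follows that
\begin{equation}\label{eq:data}
 \max_X|w|\le2\eta,\qquad\int w\dd v=2\sin\eta\int\psi^2+o(1)\ge\eta\,|\Omega|/2 .
\end{equation}
The reproducing property gives $\int u\varphi=(2\pi)^Ns(\omega)\langle u,w\rangle_s$ for all $u\in\cH_s(\R^N)$. We take $u=\Pi_Xw$, which agrees with $w$ on the support of $v$, and obtain
\[
 \|\Pi_Xw\|_{L^1(\Omega)}\ge\int(\Pi_Xw)\,\varphi=(2\pi)^Ns(\omega)\,\|\Pi_Xw\|_s^2\ge(2\pi)^Ns(\omega)\,\frac{\bigl(\int w\dd v\bigr)^2}{\|v\|_*^2}.
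\]
Truncating $w$ at $\pm2\eta$ does not change its interpolant. By \eqref{eq:fluct}, \eqref{eq:mean} and \eqref{eq:data},
\[
 \|\Pi_X\|_{\CO\to L^1(\Omega)}\ge\frac1{C_\psi\,\varepsilon(\eta)+o(1)} .
\]
Choosing first $\eta$ small and then $R$ large makes the right-hand side arbitrarily large.
\end{proof}

\noindent We can now prove our second main result.

\begin{theorem}\label{thm:B}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain, and let $s$ be coordinatewise monotone with algebraic decay. For $k=k_s$ the following are equivalent.
\begin{enumerate}
\item[(a)] The kernel $k$ has the escape property on $\Omega$.
\item[(b)] $\sup_n\|\Pi_{X_n}f\|_{L^1(\Omega)}<\infty$ for every $f\in\CO$ and every nested quasi-uniform sequence.
\item[(c)] The density $s$ satisfies \eqref{eq:D}.
\item[(d)] There is $C$ with $s(|\omega|\one)\le s(\omega)\le C\,s(|\omega|\one)$ for all $\omega\in\R^N$.
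\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b).

\medskip\noindent(b)$\Rightarrow$(c). Assume that \eqref{eq:D} fails. We verify the hypotheses of Proposition~\ref{prop:layers}. If $p\in\N$ satisfies $2^p\ge1+|\xi|$, then $|\omega_i|\le2^p|\omega_i+\xi_i|+2^p-1$ for all $i$. Applying \eqref{eq:low} $p$ times and using monotonicity gives $s(\omega+\xi)\le C_s^p\,s(\omega)$. This proves \eqref{eq:temp}.

Let $L\in\N$ and $\omega^0\in[0,\infty)^N$. The numbers $a_l:=s(\omega^0+(L^2+lL)\one)$, $0\le l\le L$, are nonincreasing, and $a_0\le C_sa_L$ by \eqref{eq:low}. Hence $a_l\le C_s^{1/L}a_{l+1}$ for some $l<L$. Put $\omega:=\omega^0+(L^2+lL+L/2)\one$. By monotonicity,
\[
 C_s^{-1/L}\le\frac{s(\omega+\xi)}{s(\omega)}\le C_s^{1/L}\qquad\text{for }|\xi|\le L/2 .
\]
Moreover $|\omega|\ge|\omega^0|$, and \eqref{eq:temp} gives $s(\omega)\ge c_Ls(\omega^0)$ with $c_L>0$ independent of $\omega^0$. Since \eqref{eq:D} fails, we can choose $\omega^0$ such that $|\omega|^Ns(\omega)\ge L\,T_s(|\omega|)$. As $L\to\infty$, these frequencies satisfy (i) and (iii), and (ii) follows from \eqref{eq:up} because $\alpha>N\ge2$. So (b) fails.

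\medskip\noindent(c)$\Rightarrow$(d). The first inequality in (d) is monotonicity. For the second, choose $\nu\in(0,1)$ with $\alpha(1-\nu)>N$. Let $\varepsilon\in(0,1)$, $R\ge1/\varepsilon$, and
\[
 \Sigma:=\bigl\{\xi:|\xi|>R,\ \min_i|\xi_i|<\varepsilon R^\nu|\xi|^{1-\nu}\bigr\}.
\]
This set occupies a fraction at most $C\varepsilon(R/r)^\nu$ of the sphere of radius $r>R$. By \eqref{eq:D},
\[
 \int_\Sigma s\le C\varepsilon\,T_s(R)\int_R^\infty(R/r)^\nu\,\frac{\mathrm dr}r\le\frac12T_s(R)
\]
for a sufficiently small $\varepsilon$, which we now fix. If $|\xi|>R$ and $\xi\notin\Sigma$, then monotonicity, \eqref{eq:up} and \eqref{eq:low} give
\[
 s(\xi)\le C_s(|\xi|/R)^{-\alpha(1-\nu)}s(\varepsilon R\one)\le C(|\xi|/R)^{-\alpha(1-\nu)}s(R\one).
\]
Integration yields $T_s(R)\le CR^Ns(R\one)$. Together with \eqref{eq:D}, this proves (d) for $|\omega|\ge1/\varepsilon$. For smaller $\omega$ it holds because $s(\omega)\le s(0)$ and $s(|\omega|\one)\ge s(\one/\varepsilon)>0$.

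\medskip\noindent(d)$\Rightarrow$(a). The kernel is of isotropic type with profile $S(r):=s(r\one)$ and $b=1$. By \eqref{eq:low}, $S(r)\le C_sS(2r)$, so the tail is doubling. Theorem~\ref{thm:A} applies.
\end{proof}

\begin{corollary}
Let $N\ge2$. For every product Mat\'ern kernel \eqref{eq:prod}, there are $f\in\CO$ and a nested quasi-uniform sequence along which the interpolants of $f$ are unbounded in $L^1(\Omega)$. An anisotropic Sobolev kernel \eqref{eq:anis} has the escape property if and only if $\tau_1=\dots=\tau_N$.
\end{corollary}
\begin{proof}
Let $\omega$ tend to infinity along a coordinate axis for which $\tau_i$ is smallest. Then $s(\omega)/s(|\omega|\one)$ is unbounded for \eqref{eq:prod}, and also for \eqref{eq:anis} unless all $\tau_i$ are equal. If they are equal, \eqref{eq:anis} satisfies (d).
\end{proof}

\section{Conclusion and outlook}\label{sec6}
For kernels of isotropic type, and in dimension $N\ge2$ for coordinatewise monotone densities with algebraic decay, the inequality \eqref{eq:D} decides whether interpolation converges in $L^2(\Omega)$ for all continuous targets and all nested quasi-uniform sequences. All these kernels are universal. The inequality can fail through a fast drop of the spectral tail at some scales, or through a concentration of spectral mass near some directions. Either defect alone produces divergence.

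\medskip
\noindent Our divergence results concern specially constructed sequences. They show that bounds on the fill distance and the mesh ratio cannot guarantee convergence when \eqref{eq:D} fails, but they do not exclude convergence on particular designs such as tensor grids. It would be useful to have a geometric description of the designs that are safe for product kernels.

\medskip
\noindent Two further questions are not treated here. Some kernels, for instance the product of a Gaussian in one variable and a Mat\'ern kernel in another, belong to neither class, and we do not know a criterion valid for all translation-invariant kernels. Finally, in both classes \eqref{eq:D} is necessary for uniform convergence for all continuous targets and all nested quasi-uniform sequences. Our argument for sufficiency is specific to $L^2(\Omega)$, and we make no claim about the converse in the supremum norm.

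\end{document}
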